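# Anticipated Retention in Federated Unlearning: High-Precision Revocation Equilibria Are PPAD-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated unlearning game of Ding, Sun, Wei, and Berry, users decide whether to revoke their data, and the server then pays some of the revoking users to stay. Their analysis lets users forecast the server's response by a historical retention rate. The revocation game is then supermodular, and best responses quickly reach a pure equilibrium. We determine how far this result extends when users have complete information and anticipate the server's actual response. It extends if, apart from users who revoke in any case, nobody can shorten unlearning by revoking. With just one user who can, a pure equilibrium may not exist, and computing a mixed equilibrium to exponentially small error is PPAD-hard. The hardness holds even though all users care about the same quantity, the unlearning time, and their expected payoffs are computable in polynomial time. We obtain it by proving the same hardness for binary-action games in which every player compares a threshold with one common monotone function of one weighted sum.

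## 1 Introduction

### 1.1 Background and Motivations

When users withdraw from a federated model, those who remain must perform extra rounds of training to remove the withdrawn data. One departure can therefore provoke others. Ding et al. [1] model this interaction by a four-stage game. After contracting and training in Stages I and II, users request revocation in Stage III. In Stage IV, the server chooses which of them to retain.

The backward induction in [1] contains a stated simplification. Users in Stage III do not evaluate the optimal retention rule of Stage IV. They assume that each revoking user is retained with a fixed historical probability. Every additional request then lengthens the expected unlearning time, so the game is supermodular. A pure equilibrium is reached in at most as many iterations as there are users [1, Proposition 4 and Algorithm 1].

The natural improvement is to let users anticipate the rule that the server really follows. This leads to our first question.

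**Question 1.** *When users anticipate the server's optimal retention decision, does the revocation game still have a pure equilibrium?*

Mixed equilibria always exist, and there are reasons to expect them to be easy to find. Each user has two actions and is described by four numbers. Users affect one another only through the unlearning time, and they all prefer it to be short.

**Question 2.** *Can an equilibrium with anticipated retention be computed efficiently?*

### 1.2 Contributions

Our results concern Stages III and IV of [1], with a fixed contract and complete information. Setting aside users who would revoke even if unlearning were free, call a user *exceptional* if his revocation can shorten unlearning.

- *Extension without exceptional users.* If nobody is exceptional, the best-response method of [1] still finds a pure equilibrium in polynomial time. The server can guarantee this condition by committing to count every remaining user's unlearning cost (Proposition 2).

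- *Hardness with one exceptional user.* One exceptional user can eliminate all pure equilibria, already among three users. Our main result is that he also makes it PPAD-hard to compute a mixed equilibrium when the allowed error is given in binary (Theorem 1). The boundary between zero and one exceptional user is therefore sharp.

- *Hardness of games with one common signal.* At the same precision, we prove PPAD-hardness for binary-action threshold games driven by one nondecreasing function of one weighted sum. The weights are polynomially bounded integers, and only one is negative (Proposition 3).

### 1.3 Related Work

The closest work is [1]. Ding, Wei, and Berry [2] study partial revocation without a retention stage. Their game has a pure equilibrium, although best responses can cycle. Shao et al. [3] design incentives that address data heterogeneity, and Han et al. [4] analyze an ascending-price protocol for data retention. We know of no earlier hardness result for equilibria of the game in [1].

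Computing Nash equilibria is PPAD-complete in general [6], but special structure can help. Supermodular games have pure equilibria [5], and games with a common summary and small individual influence admit efficient approximation [7]. Chen, Durfee, and Orfanou [8] prove PPAD-completeness for anonymous games with seven actions at exponentially small error. Their players have individual payoff tables, whereas ours have two actions and share one monotone table. Zero-sum games between an identical-interest team and one adversary lie in the subclass CLS [9].

Our proof borrows several ideas. It starts from the planar fixed-point problem of Chen and Deng [10]. Thin channels in a uniform vector field go back to [11], and smooth interpolation of grid potentials is used in [12]. Fearnley et al. [13] simulate a circuit and its derivative by geometrically weighted penalties with slack variables, and we adapt their construction. Mehta [14] closes a low-dimensional feedback loop around a circuit. Encoding a problem by small payoff perturbations and small probabilities is in the spirit of [8]. Our contribution is to make a single feedback condition sufficient and to realize it through the server's optimal retention rule.

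Section 2 introduces an auxiliary problem, and Section 3 gives the model. Sections 4 and 5 treat zero and one exceptional user, respectively. Section 6 concludes, and the appendices contain the proofs.

## 2 Characterization of a Hard Stationarity Problem

We first isolate the computational problem that the users will be made to solve. Our starting point is the following theorem.

**Planar coloring theorem [10].** *Let a Boolean circuit color $\{0,\dots,N\}^2$ red, blue, and green, with $N$ given in binary. Suppose the bottom row is red, the rest of the left column is blue, and the rest of the boundary is green. Finding a unit square whose corners show all three colors is PPAD-complete.*

### 2.1 Reduction to Two Smooth Functions

Write $u_+=\max\{u,0\}$. A *smooth circuit* has three kinds of gates: rational affine combinations, products of two values, and $u\mapsto u_+^2$. Each gate is continuously differentiable.

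**Lemma 1.** *From a coloring instance, one can construct in polynomial time an integer $L$ and a smooth circuit with outputs $f(x,y)$ and $g(x,y)$ such that, for all $x,y\ge0$:*

*(a) $0\le g\le1$, $g(0,0)=1$, and $g=0$ if $\max\{x,y\}\ge L$;*

*(b) $\partial_xf(x,0)\ge1$;*

*(c) if $0<g<1$, $\partial_xf\ge-1/2$, and either $x=0$ or $\partial_xf\le1/2$, then a three-colored square can be recovered from $(x,y)$ in polynomial time;*

*(d) every gate value has magnitude at most $2^{\mathrm{poly}}(1+x+y)^2$.*

Appendix A proves Lemma 1. Throughout, $\mathrm{poly}$ denotes a polynomial in the input length. The lemma splits the search into a stationarity condition in $x$ and one scalar condition on $g$.

### 2.2 Reduction to One Polynomial

**Problem 1 (Tilted Stationarity).** *The input is a rational polynomial $P$ of degree at most four in $m$ variables, positive rationals $w_1,\dots,w_m$, and a rational $\eta\in(0,1)$. Find $z\in\mathbb Q_{\ge0}^m$ and $\nu\in\mathbb Q$ with*

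$$\partial_jP(z)\ge\nu-\eta\quad\text{for all }j,\tag{1}$$

$$\partial_jP(z)\le\nu+\eta\quad\text{whenever }z_j>0,\tag{2}$$

$$\Big|\sum_jw_jz_j-1\Big|\le\eta.\tag{3}$$

**Proposition 1.** *Problem 1 is PPAD-hard.*

Appendix B proves Proposition 1. If all $w_j$ are equal, (1)–(3) are the first-order conditions for minimizing $P$ on a simplex. With unequal weights, the multiplier $\nu$ no longer acts along the normal of the constraint. It can then control $y$ while (3) tests $g$.

## 3 System Model

### 3.1 User Parameters

Let $\mathcal I$ be the set of users. In [1], user $i$ has data size $d_i$, learning reward $r_i^L$, marginal training cost $\theta_i$, marginal privacy cost $\xi_i$, training loss $\ell_i$, and federated Shapley value $v_i$. The server weights payments by $\gamma$. Unlearning a set $S$ takes $\lambda\sum_{i\in S}\ell_i^2$ rounds.

The decisions in Stages III and IV depend only on

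$$a_i=\gamma\theta_id_i,\qquad b_i=\lambda\ell_i^2,\qquad c_i=v_i+\gamma\xi_i\ell_id_i,\qquad t_i=\frac{r_i^L-\xi_i\ell_id_i}{\theta_id_i}.$$

We take these four rational numbers as the input, with $a_i,b_i>0$, and write $a(S)=\sum_{i\in S}a_i$ and so on. The *tolerance* $t_i$ is the longest unlearning time that user $i$ accepts.

Every such input arises in the model, even when all users hold the same contract item. Set $\gamma=\lambda=d_i=1$, $\theta_i=a_i$, and $\ell_i=\sqrt{b_i}$. Choose a positive $r^L>\max_ia_it_i$, and set $\xi_i=(r^L-a_it_i)/\ell_i$ and $v_i=c_i-\xi_i\ell_i$.

### 3.2 Server's Payoff in Stage IV

Let $U$ be the set of revoking users. By [1, Proposition 3], the server releases a set

$$S(U)\in\arg\min_{S\subseteq U}\;c(U\setminus S)+a(U\setminus S)\,b(S)\tag{4}$$

and retains the others. The unlearning time is $\tau(U)=b(S(U))$.

The product in (4) equals $\sum_{i\in U\setminus S,\,k\in S}a_ib_k$, which is a directed cut function. Hence there is a unique smallest minimizer, computable by a minimum cut [15]. We use it to break ties.

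### 3.3 Users' Payoffs in Stage III

As in [1], a revoking user forfeits his learning reward. If he is retained, his total payment exactly covers his privacy and unlearning costs. This total may be above or below the original reward. His payoff from revoking is therefore the same whether or not he is retained.

Relative to that payoff, not revoking yields $\theta_id_i\big(t_i-\tau(U\setminus\{i\})\big)$.

**Sub-Game 1 (Revocation with Anticipated Retention).**

- *Players:* the users in $\mathcal I$, who know all parameters.
- *Strategies:* user $i$ revokes independently with probability $p_i$.
- *Payoffs:* revoking yields $0$, and staying yields $\theta_id_i(t_i-\tau_i(p))$, where $\tau_i(p)=\mathbb E[\tau(U\setminus\{i\})]$.

**Definition 1.** A profile $p$ is an *$\epsilon$-equilibrium* if, for every $i$,

$$\tau_i(p)>t_i+\epsilon\ \Rightarrow\ p_i=1,\qquad \tau_i(p)<t_i-\epsilon\ \Rightarrow\ p_i=0.\tag{5}$$

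This is the well-supported notion of approximation, with error measured in rounds. For $\epsilon=0$, the profile and the server's rule form a subgame-perfect equilibrium of Stages III and IV. The game analyzed in [1] replaces $\tau(U)$ by $b(U)$ times one minus the historical retention rate.

## 4 Equilibrium without Exceptional Users

Users in $U_0=\{i:t_i<0\}$ strictly prefer to revoke, whatever the others do.

**Definition 2.** A user $i\notin U_0$ is *exceptional* if $\tau(U\cup\{i\})<\tau(U)$ for some $U\supseteq U_0$.

**Proposition 2.**

*(a) If no user is exceptional, Sub-Game 1 has a pure equilibrium, computable in polynomial time.*

*(b) No user is exceptional if the server commits to the rule obtained from (4) by replacing $a(U\setminus S)$ with $a(\mathcal I\setminus S)$.*

Appendix C proves Proposition 2. Part (b) explains where exceptional users come from. Under (4), the server pays for the unlearning work of retained users but not for that of users who never asked to leave. When a valuable user revokes and is retained, his cost enters the server's objective. The server may then release fewer users.

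## 5 Equilibrium with One Exceptional User

### 5.1 Nonexistence of Pure Equilibria

Consider three users with $a_i=b_i=1$, $c=(-10,10,1/2)$, and $t=(3/2,1/2,-1)$. User 3 always revokes, and (4) gives the following responses.

| Revoking set $U$ | $\{3\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|
| Released set $S(U)$ | $\{3\}$ | $\emptyset$ | $\{2,3\}$ | $\{2,3\}$ |
| Time $\tau(U)$ | 1 | 0 | 2 | 2 |

Only user 1 is exceptional. We have $\tau_1=1+p_2$ and $\tau_2=1-p_1$. User 1 wants to match user 2's action, while user 2 wants to avoid matching user 1's. The unique equilibrium is $p=(1/2,1/2,1)$, which answers Question 1 negatively.

### 5.2 Server's Retention Strategies in Stage IV

In this example, user 3 supplies one step in the unlearning time. Many such users can supply an arbitrary staircase.

**Sub-Game 2 (Staircase Game).** Players $1,\dots,n$ have positive integer weights $h_i$ with sum $H$. Player $0$ has weight $h_0=-(H+1)$. Each player has a rational tolerance $t_i$, and a nondecreasing function $\psi:\{-H-1,\dots,H\}\to\mathbb Q$ is given as a table. Equilibria are defined by (5), with $\psi(h(U))$ in place of $\tau(U)$.

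Adding a constant to $\psi$ and to all tolerances does not change the game.

**Lemma 2.** *Take a staircase game with $\psi(-H-1)=0$ and a rational $\zeta>0$. One can construct in polynomial time an instance of (4) whose users are the players and a set $\mathcal H$ of helpers, with $a_i=b_i$ for everyone. For every set $V$ of players, the minimizer for $U=V\cup\mathcal H$ is unique, and*

$$\tau(V\cup\mathcal H)=\psi(h(V))+\zeta\,h(V\setminus\{0\}).\tag{6}$$

Appendix D proves Lemma 2. The construction leaves the server almost indifferent among the initial segments of the helpers. Players with arbitrarily small costs and losses then determine which segment it releases.

### 5.3 Users' Revocation Decisions in Stage III

**Proposition 3.** *Given a staircase game and a rational $\epsilon\in(0,1)$ in binary, finding an $\epsilon$-equilibrium is PPAD-hard.*

Appendix E proves Proposition 3. Each variable of Problem 1 becomes the probability of staying in a group of identical players. Player 0 is forced to randomize. His indifference imposes (3), and his revocation probability supplies the multiplier $\nu$.

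We can now answer Question 2.

**Theorem 1.** *Given an instance of Sub-Game 1 and a rational $\epsilon>0$ in binary, finding an $\epsilon$-equilibrium is PPAD-hard. This holds even when exactly one user is exceptional, $a_i=b_i$ for all users, and the expected payoffs of users outside $U_0$ are exactly computable in polynomial time whenever $U_0$ revokes.*

Appendix F proves Theorem 1. Unless all of PPAD is solvable in polynomial time, no algorithm for the game with anticipated retention runs in time polynomial in the instance size and $\log(1/\epsilon)$. The server's optimization and the users' expectations are both easy in these instances, so the difficulty lies in finding the equilibrium itself.

Theorem 1 does not contradict [1, Proposition 4], which concerns historical beliefs. Users in [1] also do not know the Shapley values. Complete information is the special case of a prior concentrated at one point, so the hardness carries over to Bayesian extensions that allow such priors. It does not settle particular priors, such as independent and identically distributed Shapley values.

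## 6 Conclusion

Under complete information, the efficient equilibrium computation of [1] extends to anticipated retention when no user is exceptional. One exceptional user makes high-precision computation PPAD-hard. A server that can commit avoids this obstacle by counting the unlearning costs of all remaining users.

Our hard instances use exponentially small errors and parameters of widely different magnitudes, and their contract is not required to be optimal in Stage I. The complexity at inverse-polynomial relative error remains open.

## Appendix A: Proof of Lemma 1

**Refining the coloring.** Extend the coloring to $\mathbb Z^2$ by clamping each coordinate to $[0,N]$. Give the fine grid point $(k,l)\in\mathbb Z^2$ the color of

$$(i,j),\qquad i=\lfloor k/12\rfloor,\quad j=\big\lfloor (l+6(i\bmod 2))/12\big\rfloor.$$

The fine grid consists of monochromatic $12\times12$ bricks, with alternate columns shifted by 6. Distances below are in the maximum norm.

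A fine set of diameter at most 6 maps into one coarse unit square. If it contains all three colors, it therefore gives a solution. The boundary conditions imply that:

- all points with $l\le5$ are red;
- red points have $l<12N$;
- blue points have $k<12N$;
- green points have $k\ge12$.

Call a point *marked* if both red and blue occur within distance 2 of it. Marked points satisfy $k\le12N+1$ and $4\le l\le12N+1$.

Number the rows of a brick from 0 to 11. For every $l$, one of $l\bmod12$ and $(l+6)\bmod12$ lies in $[2,9]$. Hence any 24 consecutive points of a row include one whose distance-2 neighborhood lies inside a brick. That point is unmarked.

Let $F(k,l)$ be the number of consecutive marked points in row $l$ ending at $(k,l)$. Then $F\le23$, so $F$ is computable in polynomial time. The difference $F(k,l)-F(k-1,l)$ is $1$ at marked points and at most $0$ elsewhere.

**Interpolating.** Use the quadratic B-spline

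$$B(u)=\tfrac12\big[(u+\tfrac32)_+^2-3(u+\tfrac12)_+^2+3(u-\tfrac12)_+^2-(u-\tfrac32)_+^2\big].$$

It is even and positive exactly on $(-3/2,3/2)$, and its integer translates sum to one. Its derivative is $\Lambda(u+\frac12)-\Lambda(u-\frac12)$, where $\Lambda(u)=(1-|u|)_+$.

Put $Q=\{-2,\dots,12N+4\}^2$ and $L=12N+6$. For a grid function $G$, define

$$\widehat G(x,y)=\sum_{(k,l)\in Q}G(k,l)B(x-k)B(y-l).$$

Let $f=x-2\widehat F$, and let $g=\widehat R$, where $R$ is the indicator of red. Part (a) follows at once.

For $x,y\ge0$, define the window

$$W=\{(k,l):|k-x|<3/2,\ |l-y|<3/2\}.$$

It has diameter at most 2. Every marked point with $k,l\ge-2$ lies in $Q$, so summation by parts gives

$$\partial_xf=\sum_{(k,l)\in W}\big[1-2\big(F(k,l)-F(k-1,l)\big)\big]\,\Lambda(x-k+\tfrac12)B(y-l).$$

This is a weighted average in which marked points contribute $-1$ and unmarked points contribute at least $1$. If $y=0$, no point of $W$ is marked, which proves (b).

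Now assume the conditions of (c). Since $g>0$, the window contains a red point. If $x>0$, it also contains a marked point, because $\partial_xf\le1/2$. Whether or not $x=0$, the coordinate bounds above give $W\subseteq Q$.

Since $g<1$, the window contains a non-red point. This point cannot be blue, since all of $W$ would then be marked and $\partial_xf=-1$. It is therefore green, which forces $x>0$. So $W$ contains a marked point, and blue occurs within distance 2 of $W$. We have found all three colors in a set of diameter at most 6, proving (c).

**Building the circuit.** The following functions, like $B$, have constant-size smooth circuits:

$$\mathrm{fold}(u)=(u+\tfrac12)_+^2-(u-\tfrac12)_+^2-u,$$

$$\mathrm{step}(u)=2(u+\tfrac12)_+^2-4u_+^2+2(u-\tfrac12)_+^2.$$

For $|u|\ge1/2$, they equal $|u|$ and $\mathbf 1[u>0]$, respectively. For $|u|\le1/2$, they lie in $[0,1/2]$ and $[0,1]$, respectively.

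Let $K=\lceil\log_2L\rceil$. For each residue $e\in\{0,1,2,3\}$, compute

$$u_K=x-e-2,\qquad u_{j-1}=\mathrm{fold}(u_j)-2^{j+1}\quad(j=K,\dots,0),$$

together with $\mathrm{step}(u_K),\dots,\mathrm{step}(u_0)$. There are two cases.

1. No integer $k\equiv e\pmod4$ satisfies $|x-k|<3/2$. Then $u_K,\dots,u_0$ all lie within $1/2$ of $4\mathbb Z$. Thus $|u_{-1}|\ge3/2$ and $B(u_{-1})=0$.

2. Such a $k$ exists. Then $u_K,\dots,u_0$ are all farther than $1/2$ from $4\mathbb Z$. Every fold is an exact absolute value, and every step is an exact sign bit. Unfolding with these bits gives an integer $k'\equiv e\pmod4$ with $|u_{-1}|=|x-k'|$. If $x\le L$, induction gives $|u_j|\le2^{j+2}$, so $|u_{-1}|\le2$ and $k'=k$. If $x>L$, no first coordinate of $Q$ is within $3/2$ of $x$, so neither $k$ nor $k'$ contributes to $\widehat G$.

Treat $y$ in the same way. For each of the 16 pairs of residues, feed the step values into a Boolean circuit that computes $G(k',l')$, or $0$ outside $Q$. Simulate its NAND gates by $1-uv$, and combine its output bits by an affine gate. Multiply by the two values of $B$, and sum over the residue pairs. By the two cases, the result is exactly $\widehat G$ on the quadrant.

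All simulated Boolean values stay in $[0,1]$, even when their inputs are not bits. The quantities $u_j$ have magnitude at most $x+y+2^{\mathrm{poly}}$. This proves (d). ∎

## Appendix B: Proof of Proposition 1

We may replace $\nu$ in the $j$th conditions (1) and (2) by $\nu u_j$, for any chosen rationals $u_j\in(0,1]$. Indeed, a solution of Problem 1 in the rescaled variables $z'_j=u_jz_j$, with weights $w_j/u_j$, satisfies these modified conditions. We use the modified conditions throughout this appendix.

**Construction.** Number the gates from Lemma 1 as $1,\dots,n$ in topological order. Choose $M\le2^{\mathrm{poly}}$ so that all inputs and gate values have magnitude at most $M-1$ on $[0,200L]^2$.

There are three *outer* variables $x,y,o$, and at most $3n$ *inner* variables:

- Gate $k$ has a nonnegative variable written as $Z_k+M$, assigned level $2k$.
- If gate $k$ computes $V_+^2$, where $V$ is $x$, $y$, or an earlier $Z$, it also has variables $\alpha_k,\beta_k\ge0$ of level $2k-1$.

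For an affine or product gate, let $\Gamma_k$ be its formula in the earlier variables, and let $J_k=0$. For a gate computing $V_+^2$, let

$$\Gamma_k=\alpha_k^2,\qquad J_k=(\alpha_k-V)^2+(\beta_k+V)^2-V^2.$$

Write $Z_f,Z_g$ for the output gates. For a small $\delta>0$, define

$$P=\sum_{k=1}^n\Big[\delta^{2k-1}J_k+\delta^{2k}(Z_k-\Gamma_k)^2\Big]+\delta^{2n+1}Z_f+\delta^{2n+2}(o-2+2Z_g)^2.$$

This polynomial has degree at most four. Set $\eta=\delta^{2n+3}$ and choose the remaining parameters as follows.

| Variable | $y$ | $x$ | $o$ | Inner |
|---|---|---|---|---|
| $u_j$ | $1$ | $\eta$ | $\eta$ | $\eta^2$ |
| $w_j$ | $1/(100L)$ | $1/(100L)$ | $1$ | $1/(600nM)$ |

Here $O(\cdot)$ hides factors at most $2^{\mathrm{poly}}$ that are independent of $\delta$. A product of $2n$ such factors has the same form. Thus a sufficiently small $\delta=2^{-\mathrm{poly}}$ meets every requirement below.

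Take any solution. Condition (3) bounds every variable by $O(1)$ and gives $x,y\le200L$. Condition (1) for $y$ gives $\nu\le O(1)$.

**Step 1: the gates are evaluated accurately.** An inner variable $z$ of level $e$ satisfies

$$\partial_zP=2\delta^e\big(z-z^\circ+O(\delta)\big),$$

where its target $z^\circ$ is $\Gamma_k+M$, $V$, or $-V$. The target depends only on $x$, $y$, and smaller levels.

Condition (2) always gives $z\le(z^\circ)_++O(\delta)$. If $\nu\eta^2\ge-O(\delta^{e+1})$, condition (1) gives the reverse inequality. Under this condition, induction shows that all variables up to level $e$ are within $O(\delta)$ of their exact values at $(x,y)$. These exact values are the shifted gate values and the positive and negative parts of the gate inputs. They lie in $[0,2M-1]$.

Suppose $x=y=o=0$. By (3), some inner variable is positive. Let $e^*$ be the largest level containing one. Condition (2) gives $\nu\eta^2\ge-O(\delta^{e^*})$. Levels below $e^*$ are therefore accurate, level $e^*$ exceeds its exact values by at most $O(\delta)$, and larger levels vanish. Every inner variable is at most $2M$. Hence $\sum_jw_jz_j\le1/100$, contradicting (3).

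Some outer variable is thus positive, and (2) gives $\nu\eta\ge-O(1)$. Consequently $|\nu\eta^2|=O(\eta)$, and all inner variables are accurate. They contribute at most $1/100$ to the sum in (3), and every $Z_k+M$ is positive. They also satisfy

$$\partial_zP\ge-O(\eta),\qquad |\partial_zP|=O(\eta)\ \text{ if }z>0.\tag{7}$$

**Step 2: the derivative is transmitted accurately.** Define a direction, denoted by dots, as follows. Set $\dot x=1$ and $\dot y=\dot o=0$. Proceeding through the gates, set

$$\dot\alpha_k=\dot V\,\mathbf 1[\alpha_k>0],\qquad \dot\beta_k=-\dot V\,\mathbf 1[\beta_k>0],\qquad \dot Z_k=\dot\Gamma_k.$$

For a gate computing $V_+^2$, this gives $\dot Z_k=2\alpha_k\dot V$. The recursion is therefore the chain rule with coefficients accurate to $O(\delta)$. All its entries are $O(1)$, and $\dot Z_f=\partial_xf+O(\delta)$.

The direction moves only those inner variables that are positive. By (7), $\dot P=\partial_xP+O(\eta)$.

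We now compute $\dot P$ term by term. Each $(Z_k-\Gamma_k)^2$ has derivative zero. For a gate computing $V_+^2$,

$$\dot J_k=2V\dot V\big(\mathbf 1[\alpha_k=0]+\mathbf 1[\beta_k=0]-1\big).$$

This vanishes if exactly one of $\alpha_k,\beta_k$ is positive. For the other cases, use

$$\partial_{\alpha_k}P=2\delta^{2k-1}\big(\alpha_k(1+O(\delta))-V\big),\qquad \partial_{\beta_k}P=2\delta^{2k-1}(\beta_k+V).$$

If both variables vanish, the lower bounds in (7) give $\delta^{2k-1}|V|=O(\eta)$. If both are positive, the upper bounds give the same conclusion. Thus $\delta^{2k-1}\dot J_k=O(\eta)$ in every case. The last term of $P$ contributes $O(\delta^{2n+2})$, so

$$\partial_xP=\delta^{2n+1}\big(\partial_xf+O(\delta)\big).\tag{8}$$

**Step 3: decoding.** Since $\nu\le O(1)$, condition (2) and equation (8) give

$$x>0\ \Rightarrow\ \partial_xf\le O(\delta),\qquad\qquad o\le2-2g+O(\delta).$$

Suppose $y=0$. Lemma 1(b) forces $x=0$, so $g=1$ and $o=O(\delta)$. This contradicts (3).

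Hence $y>0$, and (2) gives $|\nu|=O(1)$. Condition (1) now yields $\partial_xf\ge-O(\delta)$ and $o=2-2g+O(\delta)$.

By (3), $o\le1+\eta$, so $g>0$. Lemma 1(a) then gives $x,y<L$. Applying (3) again gives $o\ge1-\eta-3/100$, so $g<1$. Lemma 1(c) produces a three-colored square. ∎

## Appendix C: Proof of Proposition 2

Both arguments are standard uses of monotonicity [5].

(a) Start with $U=U_0$. While some $i\notin U$ has $\tau(U)>t_i$, add him. This takes at most $|\mathcal I|$ additions, each requiring one minimum cut.

At termination, no staying user wants to revoke, and users in $U_0$ still prefer revoking. If $i$ was added to an earlier set $U'$, then $U_0\subseteq U'\subseteq U\setminus\{i\}$. Since nobody is exceptional, $\tau(U\setminus\{i\})\ge\tau(U')>t_i$.

(b) Up to a constant, the modified objective is

$$G(S)=-c(S)+a(\mathcal I\setminus S)\,b(S).$$

It is submodular and does not depend on $U$. Let $S,S'$ be its smallest minimizers over subsets of $U\subseteq U'$, respectively. Since $S\cup S'\subseteq U'$,

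$$G(S\cap S')\le G(S)+G(S')-G(S\cup S')\le G(S).$$

Minimality of $S$ gives $S\subseteq S'$, and hence $\tau(U)\le\tau(U')$. ∎

## Appendix D: Proof of Lemma 2

Give player $i$ the parameters $a_i=b_i=\zeta|h_i|$. For every $l\in\{-H,\dots,H\}$ with $\Delta_l=\psi(l)-\psi(l-1)>0$, introduce a helper with $a=b=\Delta_l$ and

$$c=\Delta_l\big[\psi(H)-\psi(l)-\psi(l-1)-\zeta(l-\tfrac12)\big].$$

Let $C$ exceed the square of the total $b$-weight of all users. Give player 0 the value $c=-C$, and every other player the value $c=C$. The product in (4) lies in $[0,C)$. Among revoking players, the server therefore always retains player 0 and releases the others.

Fix $V$ and put $k=h(V)$. Let $\alpha$ and $\beta$ be the total $b$-weights of the retained and released players, so $\beta-\alpha=\zeta k$. The helpers have total weight $\psi(H)$. If the server releases a set $T$ of helpers, of weight $Y$, the product in (4) is

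$$(\alpha+\psi(H)-Y)(\beta+Y)=(\alpha+\psi(H))\beta+(\psi(H)-\zeta k)Y-Y^2.$$

Up to terms independent of $T$, the objective is therefore

$$\Big[\sum_{l\in T}\Delta_l\big(\psi(l)+\psi(l-1)\big)-Y^2\Big]+\zeta\sum_{l\in T}\Delta_l\big(l-k-\tfrac12\big).$$

Since $\psi(l)=\sum_{l'\le l}\Delta_{l'}$, the bracket equals

$$2\sum_{l'<l,\ l\in T,\ l'\notin T}\Delta_l\Delta_{l'}.$$

It is nonnegative and vanishes on initial segments. The second sum in the objective is uniquely minimized by the initial segment of helpers with $l\le k$. This segment is the unique optimum and has weight $\psi(k)$. Adding $\beta$ gives (6). ∎

## Appendix E: Proof of Proposition 3

Take an instance of Problem 1, and order its variables so that $w_1\le\dots\le w_m$. We use a small parameter $\mu$. Here $O(\cdot)$ hides factors at most $2^{\mathrm{poly}}$ that are independent of $\mu$, so a sufficiently small $\mu=2^{-\mathrm{poly}}$ will suffice.

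**Players.** Put $R=4m^4+1$ and

$$h^{(j)}=R^4+jR^3+j^2R^2+j^3R+j^4,\qquad r=100h^{(m)}.$$

Besides player 0, create $m$ groups of $r$ players. Each player in group $j$ has weight $h^{(j)}$. Their total weight $H$ is polynomial in $m$.

Let $k_j$ count the players in group $j$ who *stay*, that is, do not revoke. Write $|k|=\sum_jk_j$ and $s=\sum_jh^{(j)}k_j$.

If $|k|\le4$, then $s<5R^4$. Its base-$R$ digits give the number of staying players and the first four power sums of their group indices. By Newton's identities, $s$ determines $k$. If $|k|\ge5$, then $s\ge5R^4$.

**The staircase.** Let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$. Set $\kappa=1/(4r(1+\|P\|_1))$ and

$$\Phi(q)=-r\sum_{j=1}^mh^{(j)}\sum_{l=1}^4\frac{q_j^l}{l}+r\kappa\mu^4P(q/\mu).$$

Obtain a function $\widetilde\Phi(k)$ by replacing each monomial $q^\alpha$ by

$$E_\alpha(k)=\prod_j\binom{k_j}{\alpha_j}\Big/\binom r{\alpha_j}\in[0,1].$$

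The terms with $l=1$ become $-s$. For $|k|\le4$, the terms with $l\ge2$ have total magnitude at most

$$\Big(\frac12+\frac13+\frac14\Big)\frac{16h^{(m)}}r<\frac14.$$

The part coming from $P$ has magnitude at most $r\kappa\|P\|_1\le1/4$, since its degree is at most four.

Define $\phi(s)=\widetilde\Phi(k)$ when $s$ comes from a vector with $|k|\le4$. Define $\phi(s)=-s$ at all other integers in $[0,H]$. Then $|\phi(s)+s|<1/2$ everywhere. Thus $\phi$ is decreasing, and one additional staying player lowers it by at least 1.

Let $\sigma(s)=0$ for $s<h^{(1)}$. Otherwise let $\sigma(s)=w_j$ for the largest $j$ with $h^{(j)}\le s$. This function is nondecreasing. For $0\le s\le H$, set

$$\psi(H-s)=\mu^{-4}-\mu^4\sigma(s),\qquad \psi(-1-s)=-\mu^{-4}+\phi(s).$$

The first formula applies when player 0 stays, and the second when he revokes. For small $\mu$, the function $\psi$ is nondecreasing. Finally, set

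$$t_0=\mu^{-4}-r\mu^5,\qquad t_i=-h^{(j)}/2\ \text{ in group }j,\qquad \epsilon=\mu^6.$$

Consider any $\epsilon$-equilibrium $p$.

**Step 1: player 0 randomizes.** Let $A=(1-2p_0)\mu^{-4}$. Write $\mathbb E_i$ for expectation with player $i$ set to stay. For $i$ in group $j$,

$$\tau_i-t_i=A+p_0\,\mathbb E_i\phi+h^{(j)}/2+O(\mu^4)=A+O(1),\tag{9}$$

whereas

$$\tau_0-t_0=\mu^4(r\mu-\mathbb E\sigma).\tag{10}$$

By (9), there is a positive bound $C_0=O(1)$ such that $A>C_0$ forces all group players to revoke, and $A<-C_0$ forces all of them to stay.

In the first case, $\mathbb E\sigma=0$, so (10) forces $p_0=1$ and $A<0$. In the second, $\mathbb E\sigma=w_m$, so (10) forces $p_0=0$ and $A>0$. Both are contradictions. Hence $|A|\le C_0$, which gives

$$p_0=\tfrac12+O(\mu^4),\qquad |\mathbb E\sigma-r\mu|\le\mu^2.\tag{11}$$

Since $\mathbb E\sigma\ge w_1(1-p_i)$, every group player stays with probability $O(\mu)$. In particular, $p_i>0$.

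**Step 2: members of a group act almost identically.** Suppose $i,i'$ belong to the same group and $p_i<p_{i'}$. Then $p_i<1$ and $p_{i'}>0$, so (5) gives $\tau_i-\tau_{i'}\le2\epsilon$.

By symmetry, $\tau_i-\tau_{i'}=(p_{i'}-p_i)D$. Here $D$ is the expected decrease in the signal when both players stay instead of exactly one. We have $D\ge p_0\ge1/3$, so $p_{i'}-p_i\le6\epsilon$.

Choose a representative with the largest staying probability $q_j$ in each group, and put $z=q/\mu=O(1)$. Giving every member of group $j$ the staying probability $q_j$ changes $\mathbb E_i\phi$ and $\mathbb E\sigma$ by only $O(\epsilon)$.

**Step 3: indifference gives stationarity.** The function $E_\alpha$ averages products of staying indicators that use $\alpha_j$ distinct players from each group $j$. A fraction $\alpha_j/r$ of these products contain any given member $i$ of group $j$. In the symmetrized profile, therefore,

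$$\mathbb E_iE_\alpha=q^\alpha+\frac{1-q_j}{r}\,\partial_jq^\alpha.$$

The functions $\phi(s)$ and $\widetilde\Phi(k)$ are both $O(1)$. Given that $i$ stays, they differ only if at least four other group players stay. This event has probability $O(\mu^4)$. For the representative $i$ of group $j$, it follows that

$$
\begin{aligned}
\mathbb E_i\phi&=\Phi(q)+\frac{1-q_j}{r}\,\partial_j\Phi(q)+O(\mu^4)\\
&=\Phi(q)-h^{(j)}(1-q_j^4)+(1-q_j)\kappa\mu^3\partial_jP(z)+O(\mu^4)\\
&=\Phi(q)-h^{(j)}+\kappa\mu^3\partial_jP(z)+O(\mu^4).
\end{aligned}
$$

Set $\nu=-(2A+\Phi(q))/(\kappa\mu^3)$, which does not depend on $j$. Equations (9) and (11) give

$$\tau_i-t_i=\tfrac12\kappa\mu^3\big(\partial_jP(z)-\nu+O(\mu)\big).$$

Since $p_i>0$, the left side is at least $-\epsilon$. If $z_j>0$, then $p_i<1$, so it is also at most $\epsilon$. Thus (1) and (2) hold with error $O(\mu)$.

Finally, two or more group players stay with probability $O(\mu^2)$. Hence

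$$\mathbb E\sigma=r\mu\sum_jw_jz_j+O(\mu^2).$$

Together with (11), this gives (3) with error $O(\mu)$. Choose $\mu$ so that all these errors are at most $\eta$. The pair $(z,\nu)$ then solves Problem 1. The construction and the decoding take polynomial time. ∎

## Appendix F: Proof of Theorem 1

Take a staircase game and error $\epsilon$ from Appendix E. Shift $\psi$ and the tolerances so that $\psi(-H-1)=0$. The shift is $\mu^{-4}+H$, so all players' tolerances become positive.

Apply Lemma 2 with $\zeta=\epsilon/(2H)$. Keep the players' tolerances and give every helper tolerance $-1$. Then $U_0=\mathcal H$.

In any $(\epsilon/2)$-equilibrium of this instance, all helpers revoke. By (6), each player's expected unlearning time differs from his staircase signal by at most $\epsilon/2$. The players' strategies therefore form an $\epsilon$-equilibrium of the staircase game. Proposition 3 gives PPAD-hardness.

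Equation (6) shows that player 0 is the only exceptional user, and Lemma 2 gives $a_i=b_i$. Each player's expected unlearning time depends only on the distribution of a polynomially bounded integer sum and on a linear term. Dynamic programming computes it exactly in polynomial time. ∎
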